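# Achieving a Linear Speedup in the Exponent: Personalized Federated Learning of Neuron-Masked Two-Layer ReLU Networks on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse personalized federated learning, each client uses its own masked part of one shared network. We study how much computation this sharing saves. The shared network has one hidden layer of $m$ bias-free ReLUs with bounded total weight, the inputs are standard Gaussian in $\mathbb R^d$, and each of $K$ clients receives noisy labels from an unknown subset of the neurons. Suppose the masks are random with constant density and $K\ge m^c$ for a fixed $c>0$. We learn a slightly wider shared network with $(dm/\varepsilon)^{O(\lceil m/K\rceil)}$ examples and operations. The clients then find, in polynomial time, masks with average squared error at most $\varepsilon^2$. The weights may have any signs, need no rank or separation condition, and may be chosen after the masks. The best known exponent for one client is $O(m)$, so collaboration divides it by $K$, and $K=\Omega(m)$ clients give fully polynomial time. For correlational statistical query algorithms, in high dimension and at inverse-polynomial accuracy, the exponent $m/K$ is optimal up to a constant factor.

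**Index Terms.** Personalized federated learning, sparse masks, ReLU networks, computational learning theory.

## 1 Introduction

Federated learning (FL) trains models on data that stay with their owners. When the owners' distributions differ, one common model serves them poorly. Huang et al. [1] proposed to keep a single weight vector and give each client a binary mask over it. They named this the sparse personalized FL (SPFL) problem, and their algorithm FedSpa clearly outperforms local training in experiments.

Two basic questions about SPFL are left unanswered.

*Can the weights and the masks be found together?* The analysis of FedSpa bounds a gradient norm, with constants that compare the current masks to the unknown optimal ones. It does not show that the search finds good masks or that the loss approaches its global minimum.

*What does a client gain from the others?* Sharing is usually credited with saving examples. For neural networks, computation is the more severe obstacle. A signed ReLU network of width $m$ can be learned from Gaussian inputs in time $(dm/\varepsilon)^{O(m)}$ [2], and correlational statistical query (CSQ) algorithms need $d^{\Omega(m)}$ [3]. Having $K$ times more data from the same task does not change this exponent.

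In this work we answer both questions for bias-free two-layer ReLU networks with neuron masks, Gaussian inputs and realizable conditional means. Hard networks hide their neurons by making many low-order moments cancel. Different masks disturb these cancellations in different ways. We show that no choice of weights can maintain them against $K\ge m^c$ random masks for more than $O(\lceil m/K\rceil)$ consecutive orders. Our algorithm, FedKry, therefore needs to look only that many orders ahead.

Within this model, our contributions are the following.

- For $K\ge m^c$ random masks of constant density, FedKry comes within $\varepsilon^2$ of the global optimum of SPFL. Its shared stage costs $(dm/\varepsilon)^{O(\lceil m/K\rceil)}$, and it returns masks over one ReLU network of width $O(m\log(m/\varepsilon))$ (Theorem 1).
- We identify a deterministic property of the masks that controls the exponent (Theorem 2). It extends task diversity to $K<m$, where the usual full-rank condition cannot hold. If the neurons are separated and none is negligible, the true masks are recovered exactly (Corollary 1).
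- We prove that random masks have this property, simultaneously for all weights (Theorem 3).
- For every mask matrix without zero columns, the problem contains single-client learning at width $\lceil m/K\rceil$. This gives a matching CSQ lower bound when $d\ge m^3$ and $\varepsilon=1/(4m^2)$ (Theorem 4).

Section 2 reviews earlier work and Section 3 states the problem. Section 4 presents FedKry and its guarantees, Section 5 gives the lower bound, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Works

### 2.1 Personalized Federated Learning

Two lines of work are relevant.

The first personalizes by pruning a common model, as in LotteryFL [4], Sub-FedAvg [5] and FedSpa [1]. These methods come without a guarantee of global optimality.

The second shares a representation and personalizes the last layer. There are statistical guarantees under task diversity [6], and efficient algorithms for linear representations [7] and for tasks that depend on a common low-dimensional subspace [8]. Related algorithms for multi-output ReLU networks assume at least as many outputs as neurons [9].

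### 2.2 Learning Two-Layer ReLU Networks

Without rank or separation assumptions, the closest results for Gaussian inputs are as follows.

| Work | Output weights | Clients | Cost |
|---|---|---|---|
| Diakonikolas and Kane [2] | any signs | 1 | $(dm/\varepsilon)^{O(m)}$ |
| Zheng [10]; Diakonikolas et al. [11] | nonnegative | 1 | $\mathrm{poly}(d,m,1/\varepsilon)$ |
| Liu and Yan [12], exact labels | $r$ negative | 1 | $2^{O((r+1)^3)}(2/\varepsilon)^{O((r+1)^2)}\mathrm{poly}(d,m)$ |
| This paper, shared stage | any signs | $K\ge m^c$, random masks | $(dm/\varepsilon)^{O(\lceil m/K\rceil)}$ |

With exact labels, an algorithm outside the CSQ model achieves polynomial dependence on $d$, at a cost exponential in $\mathrm{poly}(m/\varepsilon)$ [13].

### 2.3 Discussion on Moment-Based Methods

Several of our tools come from earlier work. Compressing moment tensors one factor at a time is due to Liu and Li [14] and Diakonikolas and Kane [15]. Our isometric compression, and the decoding of directions by sequential sampling, follow Zheng [10]. Liu and Yan [12] append extra tensor indices to handle signs. That the first $O(m)$ moments control the later ones is the key step of [2]. Our estimator is a discrete multiple Wiener–Itô integral [16], and related splitting and decoding devices appear for mixture models in [17], [18]. The anti-concentration bounds follow Odlyzko [19] and Halász [20].

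To our knowledge, three steps are new: (**i**) the diversity condition, and the proof that it lets $n$ moments replace $m$; (**ii**) the uniform bound $n=O(\lceil m/K\rceil)$ for random masks; (**iii**) the reduction showing that this order cannot be improved.

## 3 Problem Formulation

Let $d,m\ge2$ and $\sigma(z)=\max\{z,0\}$. Row $k$ of $M\in\{0,1\}^{K\times m}$ is the mask of client $k$, whose model is
$$
f_k(x)=\sum_{j=1}^m M_{kj}\,a_j\,\sigma(\langle w_j,x\rangle).
$$
The masks act on the output weights, so they switch whole neurons on or off.

**Sparse PFL problem.** Given local distributions $\mathcal D_k$, we take the objective of [1] and optimize the masks as well:
$$
\text{(P)}\qquad \min_{a,\,w,\,M}\ \frac1K\sum_{k=1}^K\mathbb E_{(x,y)\sim\mathcal D_k}\big(f_k(x)-y\big)^2 .
$$

**Assumption 1 (Realizable Gaussian model).** There are unknown masks $M$, unit vectors $w_j$ and real numbers $a_j$ with $\sum_j|a_j|\le1$ such that, under $\mathcal D_k$,
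$$
x\sim N(0,I_d),\qquad \mathbb E[y\mid x]=f_k(x),\qquad \mathrm{Var}(y\mid x)\le1 .
$$

From now on $f_k$ denotes the true model and $\|\cdot\|_2$ the Gaussian $L^2$ norm. Predictors $\hat f_k$ exceed the global minimum of (P) by exactly
$$
\mathrm{Err}=\frac1K\sum_k\|\hat f_k-f_k\|_2^2 .
$$
Clients draw independent examples and share no inputs. As in [10], we count real arithmetic operations and allow random sampling and symmetric eigendecomposition.

## 4 FedKry: Solution for SPFL

FedKry takes a look-ahead order $n$, a number of rounds $T$ and a resolution $\delta=\varepsilon/100$. Appendix A fixes its parameters.

### 4.1 Global Model Update for FedKry

Since $\sigma(z)=(|z|+z)/2$,
$$
f_k(x)=\frac12\sum_jM_{kj}a_j|\langle w_j,x\rangle|+\langle\ell_k,x\rangle,\qquad \ell_k=\mathbb E_{\mathcal D_k}[yx].
$$
The even part depends on $w_j$ only through $u_j=w_jw_j^\top$. We regard $u_j$ as a unit vector in $\mathbb R^D$, where $D=d^2$.

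**Local moment estimate.** Given $x$ and an even order $q\ge2$, draw independent $g_1,\dots,g_{q^2}\sim N(0,I_d)$ and let $\bar g$ be their average. Put $z_i=g_i-\bar g+x/q$ and
$$
X_q=\binom{q^2}{q}^{-1/2}\sum_{i_1<\dots<i_q}z_{i_1}\otimes\dots\otimes z_{i_q},
\qquad
\gamma_q=\hat\sigma_q\prod_{i=0}^{q-1}\Big(1-\frac i{q^2}\Big)^{1/2}.
$$
Here $\hat\sigma_q$ is the $q$-th normalized Hermite coefficient of $\sigma$.

**Federated update.** In round $l$ the server holds, in factored form, a matrix $W_l$ with $D^l$ rows and at most $mD$ orthonormal columns. Read $X_{2(l+i)}$ as a $D^l\times D^i$ matrix. From one example, a client computes the block row
$$
Y=y\,W_l^\top\Big[\frac{X_{2l}}{\gamma_{2l}},\ \frac{X_{2l+2}}{\gamma_{2l+2}},\ \dots,\ \frac{X_{2(l+n-1)}}{\gamma_{2(l+n-1)}}\Big].
$$
In a preliminary round $l=0$ it uses $Y=yx$ instead.

**Algorithm 1 (Global model update).** Set $W_1=I_D$. For $l=0,1,\dots,T$:

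1. Sample a batch of clients uniformly with replacement.
2. At each visit, the client computes $Y,Y'$ from two fresh examples and sends $(YY'^\top+Y'Y^\top)/2$.
3. Average the messages into $\hat A_l$. Let $V_l$ hold its top $m$ orthonormal eigenvectors, or all of them if there are fewer.
4. If $1\le l<T$, set $W_{l+1}=(W_lV_l)\otimes I_D$.

Return $\hat G=W_T(\hat A_T)_+W_T^\top$ in factored form, where $(\cdot)_+$ sets negative eigenvalues to zero.

Each upload has size $\mathrm{poly}(d,m)$, whatever the value of $n$.

### 4.2 Neuron and Mask Searching Technique

Let $e_1,\dots,e_D$ be the standard basis of $\mathbb R^D$, and let $\iota\in\mathbb R^D$ represent $I_d$. Define
$$
O_{a,\pm}=\frac{(e_a\pm\iota)(e_a\pm\iota)^\top}{4d^3},\qquad O_0=I_D-\sum_{a,\pm}O_{a,\pm}.
$$
The sum has norm $(2+2d^3)/(4d^3)\le1$, so $O_0\succeq0$. Give the symbol $(a,\pm)$ the value $\pm d^3e_a$, and give the symbol $0$ the value $0$.

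**Algorithm 2 (Neuron and mask search).**

1. The server makes $L$ independent draws. A draw returns the string $(\omega_1,\dots,\omega_T)$ with probability $\mathrm{tr}[\hat G(O_{\omega_1}\otimes\dots\otimes O_{\omega_T})]/(2n)$, and returns nothing with the remaining probability. The average value of a string's symbols is a *candidate* $Z\in\mathbb R^{d\times d}$.
2. Keep a maximal set of candidates at pairwise Frobenius distance greater than $2\delta$. For each, let $\hat w$ be a top unit eigenvector of $Z+Z^\top$.
3. Form the feature vector $\Phi(x)$, with entries $|\langle\hat w,x\rangle|/2$ for these $\hat w$ and $\langle e,x\rangle$ for the columns $e$ of $V_0$.
4. The shared network holds one copy of each feature for each multiplier $\pm2^{-i}$, $0\le i\le\lceil\log_2(2m/\delta)\rceil$. A copy consists of two ReLUs.
5. Each client fits $\langle\theta,\Phi(x)\rangle$ over $\|\theta\|\le2$ by averaged projected SGD on the squared loss. It reads its mask from the signs and binary digits of the result $\hat\theta_k$.

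The algorithm aborts if $\mathrm{tr}\,\hat G>2n$ or if step 2 keeps more than $m$ candidates.

### 4.3 Theoretical Analysis

**Theorem 1 (Linear speedup in the exponent).** *Fix $p\in(0,1)$ and $c>0$. Let $K\ge m^c$, and let $M$ have independent Bernoulli$(p)$ entries. With probability at least $1-1/m$ over $M$, the following holds for all weights and distributions satisfying Assumption 1 and all $\varepsilon\in(0,1)$.*

*With probability at least $0.9$, FedKry returns a shared ReLU network of width $O(m\log(m/\varepsilon))$ and $K$ masks with $\mathrm{Err}\le\varepsilon^2$. Learning the shared network takes*
$$
(dm/\varepsilon)^{O(\lceil m/K\rceil)}
$$
*examples and operations in total, with a constant depending only on $p$ and $c$. Each client then finds its mask with $O(m^2/\varepsilon^4)$ examples and $\mathrm{poly}(d,m,1/\varepsilon)$ operations.*

*Remark.* The weights may depend on the masks. This is also the order in the variant of FedSpa that draws a static random mask for each client and then trains the weights. If $K$ is a sufficiently large polynomial in $dm/\varepsilon$, then with probability $0.99$ Algorithm 1 visits no client twice. The shared network is then learned from two examples per participant.

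The theorem follows from a property of $M$ alone. For $b,t\in\mathbb R^m$, let
$$
\mathcal K_n(b,t)=\{\,b\odot P(t): P\text{ a real polynomial of degree}<n\,\},
$$
where $P$ acts coordinatewise and $\odot$ is the entrywise product. We call this an *$n$-Krylov space* when its dimension is exactly $n$.

**Assumption 2 (Diversity of order $n$).** For given $1\le n\le m+1$ and $\lambda\in(0,1]$, the matrix $M$ is *$(n,\lambda)$-diverse*: every $n$-Krylov space contains a unit vector $v$ with $\|Mv\|\ge\lambda\sqrt K$.

For $n=1$ this is the usual condition $M^\top M/K\succeq\lambda^2I$, which forces $K\ge m$. For $n=m+1$ it is vacuous. In the language of control theory, it is a robust bound on the observability index of $(\mathrm{diag}(t),M)$, uniform in $t$.

**Theorem 2 (Global guarantee of FedKry).** *Under Assumptions 1 and 2, FedKry satisfies the second paragraph of Theorem 1, with the cost of learning the shared network replaced by $(dm/(\varepsilon\lambda))^{O(n)}$. The constant is absolute.*

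Taking $K=1$ and $n=m+1$ gives the running time of [2], with a ReLU network as output in place of a polynomial.

**Corollary 1 (Exact masks).** *Suppose in addition that $M$ has no zero column, and that for a known $\Delta\in(0,1)$ we have $|a_j|\ge\Delta$ and $\|u_i-u_j\|\ge\Delta$ for all $i\ne j$. Then $M$ can be recovered up to a permutation of its columns, with probability $0.9$, at cost $(dmK/(\Delta\lambda))^{O(n)}$.*

**Theorem 3 (Random masks are diverse).** *There is an absolute constant $C_0$ with the following property. Let $M$ have independent Bernoulli$(p)$ entries, put $\kappa=p(1-p)$, and suppose $\Lambda:=K\kappa^2/\log m\ge C_0$. With probability at least $1-1/m$, $M$ is $(n,\lambda)$-diverse for*
$$
n=\min\Big\{m+1,\ 2\Big\lceil\frac{C_0\,m\log m}{K\log\Lambda}\Big\rceil\Big\},\qquad \lambda=\frac1{64m^3\sqrt K}.
$$

## 5 Lower Bounds and Comparison with Local Training

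A CSQ algorithm sees the data only through queries $(k,\varphi)$ with $\|\varphi\|_2\le1$. The answer is $\mathbb E_{\mathcal D_k}[y\varphi(x)]$ up to an adversarial error of at most $\tau$. This model covers gradient methods on the squared loss with inexact population gradients.

**Theorem 4 (Optimality of the exponent).** *Let $M$ be any mask matrix without zero columns, and let $q=\lceil m/K\rceil$.*

*(a) There is a column $v$ of $M$ with the following property. For every network $g=\sum_{i\le q}b_i\sigma(\langle w_i',\cdot\rangle)$ with unit $w_i'$ and $\sum_i|b_i|\le1$, some weights allowed by Assumption 1 give $f_k=v_k\,g/K$ for all $k$.*

*(b) Let $q\ge4$ and $d\ge\max\{m^3,C\}$, where $C$ is an absolute constant. Suppose a CSQ algorithm, which may know $M$, makes $Q\ge1$ queries. If it achieves $\mathrm{Err}\le(4m^2)^{-2}$ with probability $2/3$ on every instance of Assumption 1 with these masks, then $Q/\tau^2\ge d^{\Omega(m/K)}$.*

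Part (a) applies to all algorithms. Any federated learner for $M$ also learns a single network of width $\lceil m/K\rceil$, with the accuracy rescaled by $K^{3/2}$.

FedKry can be run with correlational queries, since it needs only each client's expectations of $Y$ and $y\Phi(x)$. For random masks of constant density with $m^c\le K\le m/4$, in the regime of part (b), the CSQ complexity is therefore
$$
d^{\Theta(m/K)}
$$
with probability tending to one as $m\to\infty$. A client training alone has $\Theta(m)$ active neurons, so part (b) with $K=1$ gives it worst-case CSQ complexity $d^{\Omega(m)}$.

## 6 Conclusions

For neuron-masked, bias-free two-layer ReLU networks on Gaussian inputs, $K\ge m^c$ random masks reduce the exponent of learning from order $m$ to order $\lceil m/K\rceil$. This is optimal for CSQ algorithms. The gain comes from the differences between clients, because identical masks leave a single-task problem.

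FedKry is a moment method with large polynomial overheads, and our results do not analyze FedSpa's prune-and-regrow rule. Biases, greater depth and unstructured masks on the first layer remain open.

## References

[1] T. Huang, S. Liu, L. Shen, F. He, W. Lin, D. Tao. Achieving personalized federated learning with sparse local models. arXiv:2201.11380.

[2] I. Diakonikolas, D. Kane. Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. arXiv:2307.12840.

[3] I. Diakonikolas, D. Kane, V. Kontonis, N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. arXiv:2006.12476.

[4] A. Li et al. LotteryFL: Personalized and communication-efficient federated learning with lottery ticket hypothesis on non-IID datasets. 2020.

[5] S. Vahidian, M. Morafah, B. Lin. Personalized federated learning by structured and unstructured pruning under data heterogeneity. 2021.

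[6] N. Tripuraneni, M. Jordan, C. Jin. On the theory of transfer learning: The importance of task diversity. arXiv:2006.11650.

[7] L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. Exploiting shared representations for personalized federated learning. ICML, 2021.

[8] L. Collins et al. Provable multi-task representation learning by two-layer ReLU neural networks. arXiv:2307.06887.

[9] A. Bakshi, R. Jayaram, D. Woodruff. Learning two layer rectified neural networks in polynomial time. arXiv:1811.01885.

[10] Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

[11] I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

[12] Z. Liu, Y. Yan. Learning ReLU networks with few negative output weights in polynomial time. arXiv:2612.46329.

[13] S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. arXiv:2009.13512.

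[14] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC, 2022.

[15] I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.

[16] K. Itô. Multiple Wiener integral. J. Math. Soc. Japan, 1951.

[17] Do Ngoc Tuan, Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.

[18] Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

[19] A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. J. Combin. Theory Ser. A, 1988.

[20] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. Period. Math. Hungar., 1977.

[21] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[22] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

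## Appendix A: Main Components of FedKry

**Parameters.** Put $B=dm/(\varepsilon\lambda)$ and $T=\lceil B^{C_1}\rceil$, where $C_1$ is a large absolute constant. Set
$$
\Gamma=\frac{2\cdot4^n\sqrt m}{\lambda},\qquad
\zeta=\frac{\delta}{m^4dT},\qquad
\beta=\frac{\delta}{m\Gamma}\Big(\frac{\zeta}{2n}\Big)^n,
$$
$$
L=\Big\lceil\frac{16n\log(100m)}{\beta^2}\Big\rceil,\qquad
\alpha=\frac1{200L},\qquad
\tau_0=2d^2\exp\Big(-\frac{T\delta^2}{2d^8}\Big).
$$
We have $\log(1/\alpha)=O(n\log(BT))$, whereas $T\delta^2/d^8\ge10^{-4}B^{C_1-8}$. So for large $C_1$,
$$
T\ge n,\qquad n\tau_0\le\alpha\le\beta^2/8,\qquad 1/\alpha=B^{O(n)}.\tag{1}
$$
Choose the estimation accuracy $\eta=B^{-O(n)}$ so that
$$
2m\eta\le\delta^2,\qquad
2\sqrt n\,\big(Tn\Gamma(2T)^n\sqrt{2m\eta}\big)^{1/2}+\sqrt{mD}\,\eta\le\alpha .\tag{2}
$$
Lemma 4 below determines the batch size.

**Computing $Y$.** The partial sums $S(s,h)=\sum_{i_1<\dots<i_h\le s}z_{i_1}\otimes\dots\otimes z_{i_h}$ satisfy
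$$
S(s,h)=S(s-1,h)+S(s-1,h-1)\otimes z_s .
$$
Run this recursion, and apply $V_i^\top$ to the new term whenever $h=2i$ with $1\le i<l$. Every stored array has at most $mD^n$ entries. After normalization the result is $W_l^\top X_q$.

**Drawing strings.** For $D\times D$ matrices $H_1,\dots,H_T$, set $R_0=1$ and $R_l=V_l^\top(R_{l-1}\otimes H_l)V_l$. Then
$$
\mathrm{tr}[\hat G(H_1\otimes\dots\otimes H_T)]=\mathrm{tr}[(\hat A_T)_+(R_{T-1}\otimes H_T)].
$$
Taking $H_l=I$ at positions not yet drawn gives the probability of any prefix. One draw thus costs $\mathrm{poly}(d,m,T)$ operations.

## Appendix B: Missing Proofs

### B.1 Notations and Facts

The letter $C$ denotes absolute constants. Vectors and tensors carry the Euclidean norm, and $\|\cdot\|_{\rm tr}$ is the trace norm. Let $N=M/\sqrt K$. Its columns satisfy $\|N_j\|\le1$, and $\|N\|_{\rm op}\le\sqrt m$. Define
$$
\bar u_j=1\oplus u_j\oplus\dots\oplus u_j^{\otimes(n-1)},\qquad
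F_l=\sum_ja_j\,u_j^{\otimes l}\,(N_j\otimes\bar u_j)^\top .
$$
Then $\|F_l\|_F\le\sqrt n$. Put
$$
A_0=\frac1K\sum_k\ell_k\ell_k^\top,\qquad A_l=W_l^\top F_lF_l^\top W_l\quad(l\ge1),\qquad G=F_TF_T^\top .
$$
These matrices are positive semidefinite of rank at most $m$.

A family of vectors $(q_j)_{j\in J}$ is *$s$-independent* if $\|\sum_{j\in J}c_jq_j\|\ge s\|c\|$ for all $c\in\mathbb R^J$.

**Fact 1** ([2, Section 3.1]). For even $q\ge2$, $|\hat\sigma_q|=\Theta(q^{-5/4})$.

**Fact 2** (Sign patterns, [21, Theorem 6.2.1]). Let $s\ge v\ge2$. Any $s$ real polynomials of degree at most $e$ in $v$ variables take at most $(50es/v)^v$ sign patterns in $\{-,0,+\}^s$.

**Fact 3** ([22, Chapter 14]). Consider a convex function on a ball of radius $R$, with unbiased stochastic gradients of second moment at most $H^2$. After $t$ steps, averaged projected SGD has expected suboptimality $O(RH/\sqrt t)$.

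**Fact 4.** For unit vectors $w,w'$,
$$
\big\||\langle w,\cdot\rangle|-|\langle w',\cdot\rangle|\big\|_2^2\le2-2|\langle w,w'\rangle|\le\|ww^\top-w'w'^\top\|_F^2 .
$$

### B.2 Auxiliary Lemmas

**Lemma 1 (Selection).** *Given at most $m$ vectors $q_j$ and $\tau>0$, there is a $(\tau/\sqrt m)$-independent subfamily whose span is within distance $\tau$ of every $q_j$.*

*Proof.* Choose $J$ to maximize $\mathrm{vol}\big((q_j)_{j\in J}\big)/\tau^{|J|}$, where the empty family has volume one. Adding a vector does not increase this ratio, which gives the distance bound. Removing a vector does not increase it either, so each member is at distance at least $\tau$ from the span of the others. Hence $\|\sum_Jc_jq_j\|\ge\tau\max_j|c_j|\ge\tau\|c\|/\sqrt m$. ∎

**Lemma 2 (Small balls).** *Let $Z=\sum_jx_jq_j$ with independent Bernoulli$(p)$ variables $x_j$, and let $\kappa=p(1-p)$. Suppose there are $R\ge1$ disjoint $s$-independent subfamilies $J_1,\dots,J_R$, each of size $r$. Then*
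$$
\text{(a)}\ \ \Pr(\|Z\|<s/2)\le e^{-\kappa r},\qquad
\text{(b)}\ \ \Pr(\|Z\|\le s)\le\big(C/\sqrt{R\kappa}\big)^r .
$$

*Proof.* (a) Condition on the variables outside $J_1$. Different patterns on $J_1$ give values of $Z$ at distance at least $s$, so at most one pattern lies in the ball. Its probability is at most $\max\{p,1-p\}^r\le(1-\kappa)^r$.

(b) Let $\xi\sim N(0,s^{-2}I)$ and $\chi(z)=|1-p+pe^{iz}|\le\exp(-2\kappa\sin^2(z/2))$. Then
$$
\Pr(\|Z\|\le s)\le e^{1/2}\,\mathbb E\,e^{-\|Z\|^2/2s^2}
\le e^{1/2}\,\mathbb E_\xi\prod_j\chi(\langle\xi,q_j\rangle)
\le e^{1/2}\max_i\mathbb E_\xi\prod_{j\in J_i}\chi(\langle\xi,q_j\rangle)^R,
$$
where the last step uses $\chi\le1$ and Hölder's inequality.

The Gaussian vector $(\langle\xi,q_j\rangle)_{j\in J_i}$ has covariance at least $I_r$. It is therefore distributed as a standard Gaussian vector plus an independent shift. A shifted standard normal variable, reduced modulo $2\pi$, has density at most $C$. Conditional on the shift, the $r$ factors are independent, and each has expectation at most
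$$
C\int_{-\pi}^{\pi}e^{-2R\kappa z^2/\pi^2}\,dz\le C/\sqrt{R\kappa}.\qquad∎
$$

**Lemma 3 (Covering Krylov spaces).** *Let $S\subseteq[m]$ be nonempty and $\rho\in(0,1)$. Every family of $n$-Krylov spaces supported on $S$ contains a $\rho$-net of size $(m/\rho)^{C|S|}$. Distance is measured by the operator norm between orthogonal projectors.*

*Proof.* We may assume $n\le m$. Such a space is the column space of $H=[b,b\odot t,\dots,b\odot t^{n-1}]$, which depends on the $2|S|$ variables $(b_j,t_j)_{j\in S}$. Its projector $H(H^\top H)^{-1}H^\top$ has entries $\pi_{ij}/\pi_0$, where $\pi_0=\det H^\top H>0$. All of these polynomials have degree at most $2n^2$.

The signs of $\pi_{ij}-(h\rho/m)\pi_0$, over integers $|h|\le\lceil m/\rho\rceil$, determine every entry to within $\rho/m$. They thus determine the projector to within $\rho$. Keep one member of the family for each sign pattern that occurs, and apply Fact 2. ∎

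### B.3 Key Lemmas

Assumptions 1 and 2 hold throughout this subsection.

**Lemma 4 (Estimation).** *With $B^{O(n)}$ visits per round, with probability at least $0.99$, every round $l$ satisfies*
$$
\|\hat A_l-A_l\|_F\le\eta,\qquad \mathrm{tr}\big[(I-V_lV_l^\top)A_l\big]\le2m\eta .
$$

*Proof.* The vector $x/q$ has the law of $\bar g$ and is independent of $(g_i-\bar g)_i$. So the $z_i$ are independent standard Gaussians, and $x=\sum_iz_i/q$.

For a polynomial $h$ and distinct indices $i_1,\dots,i_q$, Gaussian integration by parts gives
$$
\mathbb E[h(x)\,z_{i_1}\otimes\dots\otimes z_{i_q}]=q^{-q}\,\mathbb E\nabla^qh(x).
$$
Applying this term by term to the Hermite expansion of $\sigma$ yields
$$
\mathbb E_{\mathcal D_k}[yX_q]=\gamma_q\sum_jM_{kj}a_jw_j^{\otimes q}.
$$
Since $Y$ and $Y'$ are independent given $k$, each message has mean $A_l$, conditional on the earlier rounds.

Next we bound the variance. For a unit tensor $H$, the variable $\langle H,X_q\rangle$ is a homogeneous multilinear polynomial in independent Gaussians. It has $L^2$ norm one and lies in the Hermite space of degree $q$. Rotate coordinates so that $\langle w_j,x\rangle$ is one of them. The recurrence $zh_i=\sqrt{i+1}\,h_{i+1}+\sqrt i\,h_{i-1}$ for normalized Hermite polynomials then gives
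$$
\mathbb E\big[\langle w_j,x\rangle^2\langle H,X_q\rangle^2\big]\le2q+1 .
$$
Since $\mathbb E[y^2\mid x]\le1+\sum_j|a_j|\langle w_j,x\rangle^2$, we obtain $\mathbb E[y^2\langle H,X_q\rangle^2]\le2q+2$.

Also $\gamma_q^2\ge\hat\sigma_q^2/2$. By Fact 1, every entry of $Y$ has second moment $O(T^{7/2})$, and this holds in round $0$ as well. Thus $\mathbb E[\|Y\|_F^2\mid k]\le B^{O(n)}$. Chebyshev's inequality and a union bound over the rounds prove the first claim.

For the second, $A_l$ has rank at most $m$. By Weyl's inequality, all discarded eigenvalues of $\hat A_l$ are at most $\eta$. The compression of $A_l$ to the discarded space therefore has norm at most $2\eta$ and rank at most $m$. ∎

The next lemma is the only place where diversity is used.

**Lemma 5 (A few moments control all smooth tests).** *Let $b\in\mathbb R^m$ and $t\in[-1,1]^m$ satisfy $\|N(b\odot t^i)\|\le\mu$ for $0\le i<n$. For $\psi\in C^{n-1}[-1,1]$, put $\Psi=\max_{i<n}\|\psi^{(i)}\|_\infty/i!$. Then*
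$$
\|N(b\odot\psi(t))\|\le\Gamma\Psi\mu .
$$

*Proof.* Write $\|P\|_1$ for the sum of the absolute values of the coefficients of $P$. We first find a polynomial of degree less than $n$ with
$$
\|P\|_1=1,\qquad\|b\odot P(t)\|\le\mu/\lambda .
$$
If $\dim\mathcal K_n(b,t)<n$, some normalized $P$ has $b\odot P(t)=0$. Otherwise diversity gives a unit vector $v=b\odot P_0(t)$ with $\lambda\le\|Nv\|\le\mu\|P_0\|_1$, and we take $P=P_0/\|P_0\|_1$.

Factor $P(z)=c\prod_{i\le r}(z-z_i)$ over $\mathbb C$, with $r<n$. Let $z_i'$ be the point of $[-1,1]$ nearest to $z_i$. For $z\in[-1,1]$,
$$
|z-z_i|\ge\tfrac14(1+|z_i|)\,|z-z_i'| .
$$
When $|z_i|\le3$, this follows from $|z-z_i|\ge|z-z_i'|$. When $|z_i|>3$, it follows from $|z-z_i|\ge(1+|z_i|)/2$ and $|z-z_i'|\le2$.

Since $|c|\prod_i(1+|z_i|)\ge\|P\|_1=1$, the polynomial $\tilde P(z)=\prod_i(z-z_i')$ satisfies $|\tilde P|\le4^n|P|$ on $[-1,1]$. Hence $\|b\odot\tilde P(t)\|\le4^n\mu/\lambda$.

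Newton interpolation, with repeated nodes allowed, gives
$$
\psi(z)=\sum_{i=0}^{r-1}\psi[z_1',\dots,z_{i+1}']\prod_{h\le i}(z-z_h')\;+\;\psi[z_1',\dots,z_r',z]\,\tilde P(z).
$$
Every divided difference here is at most $\Psi$ in absolute value. The sum is a polynomial of degree less than $n$ with coefficient norm at most $2^n\Psi$, so it contributes at most $2^n\Psi\mu$. The remainder contributes at most $\|N\|_{\rm op}\Psi4^n\mu/\lambda$. ∎

**Lemma 6 (Compression).** *On the event of Lemma 4, $\|\hat G-G\|_{\rm tr}\le\alpha$.*

*Proof.* Fix $1\le l<T$ and let $P_l=V_lV_l^\top$. Define
$$
\rho_j=a_j(I-P_l)W_l^\top u_j^{\otimes l},\qquad
E_{l,i}=\Big\|\sum_j\rho_j\otimes u_j^{\otimes i}\otimes N_j\Big\| .
$$
Then $\sum_j\|\rho_j\|\le1$, and $\sum_{i<n}E_{l,i}^2=\mathrm{tr}[(I-P_l)A_l]\le2m\eta$.

**Bounding the later orders.** For $h\in[m]$, put $b^h_j=\langle\rho_h,\rho_j\rangle$ and $t^h_j=\langle u_h,u_j\rangle$. Contracting against $\rho_h\otimes u_h^{\otimes i}$ shows that
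$$
\|N(b^h\odot(t^h)^i)\|\le\|\rho_h\|\sqrt{2m\eta}\qquad(i<n).
$$
For any $i\le2T$, apply Lemma 5 with $\psi(z)=z^i$, for which $\Psi\le(2T)^n$. This gives
$$
E_{l,i}^2=\sum_h\big\langle N_h,\,N(b^h\odot(t^h)^i)\big\rangle\le\Gamma(2T)^n\sqrt{2m\eta}.
$$

**Summing over rounds.** Let $\Pi=W_TW_T^\top$. The definition of $W_{l+1}$ gives the telescoping identity
$$
I-\Pi=\sum_{l=1}^{T-1}\big[W_l(I-P_l)W_l^\top\big]\otimes I_D^{\otimes(T-l)} .
$$
Therefore
$$
\|(I-\Pi)F_T\|_F^2=\sum_{l=1}^{T-1}\sum_{i<n}E_{l,T-l+i}^2\le Tn\Gamma(2T)^n\sqrt{2m\eta}.
$$
We have $\|G-\Pi G\Pi\|_{\rm tr}\le2\|F_T\|_F\|(I-\Pi)F_T\|_F$. Also $\Pi G\Pi=W_TA_TW_T^\top$, and $(\cdot)_+$ is a contraction in Frobenius norm, so $\|\hat G-\Pi G\Pi\|_{\rm tr}\le\sqrt{mD}\,\eta$. The claim follows from (2). ∎

Nearby neurons may cancel, so we group them before analyzing Algorithm 2. There is a unit vector $g\in\mathbb R^D$ with
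$$
|\langle g,u_i-u_j\rangle|\ge\|u_i-u_j\|/(m^2d)\qquad\text{for all }i,j,
$$
because a uniformly random $g$ fails for a given pair with probability at most $m^{-2}$.

Put $t_j=\langle g,u_j\rangle$. A *cluster* is a connected component of the graph that joins $i$ and $j$ when $|t_i-t_j|<\zeta$. Within a cluster,
$$
\|u_i-u_j\|\le m^3d\,\zeta=\delta/(mT).\tag{3}
$$
Call a cluster $\mathcal C$ *heavy* if $\|\sum_{j\in\mathcal C}a_jN_j\|\ge2\delta/m$. Fix one representative in each cluster.

**Lemma 7 (Neuron search).** *On the event of Lemma 4, the following holds with probability at least $0.98$. Algorithm 2 does not abort, every candidate is within $\delta$ of some $u_j$, and the representative $h$ of every heavy cluster has a kept candidate within $3\delta$ of $u_h$. The corresponding $\hat w$ satisfies $\|\hat w\hat w^\top-u_h\|_F\le6\delta$.*

*Proof.* Write $\phi_j=u_j^{\otimes T}$.

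**Heavy clusters are visible.** Let $h$ represent a heavy cluster $\mathcal C$, and let $I_{\mathcal C}$ be the interval spanned by $\{t_j:j\in\mathcal C\}$. Convolve the indicator of the $\zeta/2$-neighborhood of $I_{\mathcal C}$ with $n$ uniform densities on $[-\zeta/2n,\zeta/2n]$. The result is a $C^{n-1}$ function $\psi$ with $\psi(t_j)=\mathbf 1\{j\in\mathcal C\}$ and $\Psi\le(2n/\zeta)^n$.

Let $b_j=a_j\langle u_j,u_h\rangle^T$. By (3), $|1-\langle u_j,u_h\rangle^T|\le\delta/m$ for $j\in\mathcal C$. Hence $\|N(b\odot\psi(t))\|\ge\delta/m$.

On the other hand, contracting block $i$ of $F_T^\top\phi_h=\sum_jb_jN_j\otimes\bar u_j$ against $g^{\otimes i}$ gives $\|N(b\odot t^i)\|\le\|F_T^\top\phi_h\|$ for $i<n$. Lemma 5 now yields
$$
\|F_T^\top\phi_h\|\ge\beta.\tag{4}
$$

**Sampling from one neuron.** Let $\Pi_j$ be the sum of $O_{\omega_1}\otimes\dots\otimes O_{\omega_T}$ over all strings whose candidate is within $\delta$ of $u_j$. Then $0\preceq\Pi_j\preceq I$.

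Under the distribution $\phi_j^\top(O_{\omega_1}\otimes\dots\otimes O_{\omega_T})\phi_j$, the symbols are independent. Their values have mean $u_j$, because $\langle u_j,\iota\rangle=1$. Each coordinate lies in $[-d^3,d^3]$. Hoeffding's inequality with deviation $\delta/d$ in each coordinate gives
$$
\phi_j^\top(I-\Pi_j)\phi_j\le\tau_0 .
$$

**No heavy cluster is missed.** Split $\phi_h=\Pi_h\phi_h+(I-\Pi_h)\phi_h$ in (4) to obtain
$$
\beta\le\sqrt{\mathrm{tr}(G\Pi_h)}+\sqrt{n\tau_0}.
$$
By (1) and Lemma 6, $\mathrm{tr}(\hat G\Pi_h)\ge\beta^2/4-\alpha\ge\beta^2/8$. Also $\mathrm{tr}\,\hat G\le n+\alpha\le2n$. Each draw thus lands within $\delta$ of $u_h$ with probability at least $\beta^2/(16n)$. The $L$ draws hit all heavy representatives with probability at least $0.99$.

**No candidate is spurious.** Let $\Pi_*$ be the analogous sum over strings whose candidate is farther than $\delta$ from every $u_j$. Since $\Pi_*\preceq I-\Pi_j$ for all $j$,
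$$
\sqrt{\mathrm{tr}(G\Pi_*)}=\|\Pi_*^{1/2}F_T\|_F\le\sum_j|a_j|\sqrt{n\tau_0}\le\sqrt\alpha .
$$
A draw is therefore spurious with probability at most $2\alpha/(2n)\le\alpha$. Over all draws this is at most $1/200$.

**Putting together.** Two kept candidates cannot both be within $\delta$ of the same $u_j$, so at most $m$ are kept. By maximality, each heavy representative has a kept candidate $Z$ within $3\delta$. Finally, $\hat w\hat w^\top$ is a nearest rank-one orthogonal projector to $Z$, so it is within $6\delta$ of $u_h$. ∎

### B.4 Formal Proofs

**Proof of Theorem 2.** Work on the events of Lemmas 4 and 7. Measure a family of functions by $(\frac1K\sum_k\|\cdot\|_2^2)^{1/2}$. We turn $(f_k)$ into a family of the form $\langle\theta_k,\Phi\rangle$ in four steps.

1. In the even part, replace each direction by that of its cluster's representative. By (3) and Fact 4, this costs at most $\delta$.
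2. Delete the clusters that are not heavy from the even part. This costs at most $m\cdot\frac12\cdot2\delta/m=\delta$.
3. Replace each heavy representative by its $\hat w$. By Lemma 7 and Fact 4, this costs at most $3\delta$.
4. Project each $\ell_k$ onto the columns of $V_0$. By Lemma 4 and (2), this costs at most $\sqrt{2m\eta}\le\delta$.

The total is at most $6\delta$. The even coefficients have $\ell_1$ norm at most one and $\|\ell_k\|\le1/2$, so $\|\theta_k\|\le2$.

There are at most $2m$ features, each bounded in absolute value by that of a standard normal variable. The stochastic gradients in step 5 of Algorithm 2 therefore have second moment $O(m^2)$. By Fact 3, $O(m^2/\delta^4)$ examples per client give
$$
\mathbb E\,\frac1K\sum_k\|\langle\hat\theta_k,\Phi\rangle-f_k\|_2^2\le37\delta^2 .
$$
By Markov's inequality, this average is at most $(31\delta)^2$ with probability at least $0.96$.

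Binary rounding changes each coefficient by at most $\delta/(2m)$, and so changes each predictor by at most $\delta$. Hence $\mathrm{Err}\le(32\delta)^2\le\varepsilon^2$. The total failure probability is at most $0.07$. The width is $O(m\log(m/\varepsilon))$ by construction, and the cost follows from Lemma 4 and Appendix A. ∎

**Proof of Corollary 1.** Run FedKry with $\varepsilon=(\Delta/(mK))^{C}$ for a large $C$, and work on the success event above. By (3), all clusters are singletons. They are heavy because $|a_j|\|N_j\|\ge\Delta/\sqrt K$. Since $\Delta>6\delta$, Lemma 7 gives exactly $m$ vectors $\hat w_j$, with $\|\hat w_j\hat w_j^\top-u_j\|_F\le6\delta$ after relabeling.

For $i\ne j$ we have $0\le\langle u_i,u_j\rangle\le1-\Delta^2/2$. Let $l=\lceil2\Delta^{-2}\log(2m)\rceil$. Projecting onto Hermite degree $2l$ shows that the Gram matrix of the functions $|\langle w_j,\cdot\rangle|/2$ is at least
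$$
\hat\sigma_{2l}^2\,\big(\langle u_i,u_j\rangle^l\big)_{ij}\succeq\tfrac12\hat\sigma_{2l}^2\,I .
$$
Each client's fit has error at most $\varepsilon\sqrt K$. Taking even parts and using Fact 4,
$$
|\hat\theta_{kj}-M_{kj}a_j|\le\sqrt2\,|\hat\sigma_{2l}|^{-1}\big(\varepsilon\sqrt K+6\sqrt m\,\delta\big)<\Delta/2 .
$$
Thus $M_{kj}=1$ exactly when $|\hat\theta_{kj}|>\Delta/2$. ∎

**Proof of Theorem 3.** Let $r=\lceil C_0m\log m/(K\log\Lambda)\rceil$. If $2r>m$, the claim is vacuous. Otherwise put
$$
s=\frac1{32m^3},\qquad R=\Big\lfloor\frac{c_0K\kappa}{\log m}\Big\rfloor .
$$
Here $c_0$ is a small absolute constant, and $C_0$ is chosen large afterwards. Then $R\ge1$ and $R\kappa\ge c_0\Lambda/2$.

For a subspace $\mathcal V\subseteq\mathbb R^m$, let $q_j$ be the projection of the $j$-th coordinate vector onto $\mathcal V$. Define
$$
\nu(\mathcal V)=\max_k\Big\|\sum_jM_{kj}q_j\Big\|=\max_{v\in\mathcal V,\ \|v\|=1}\|Mv\|_\infty .
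$$
This function is $\sqrt m$-Lipschitz in the projector. It suffices to show that $\nu\ge s/2$ on all $2r$-Krylov spaces.

**Spaces with small support.** We claim that, with probability at least $1-1/(2m)$,
$$
\nu(\mathcal V)\ge\frac1{8m}\quad\text{for all $r$-Krylov spaces supported on at most $Rr$ coordinates.}\tag{5}
$$
Fix such a space, and apply Lemma 1 with $\tau=1/(2\sqrt m)$. The selected vectors span $\mathcal V$. Otherwise a unit $v\in\mathcal V$ orthogonal to them would have $|v_j|=|\langle v,q_j\rangle|\le\tau$ for all $j$, which is impossible. They therefore form a $1/(2m)$-independent family of size $r$.

By Lemma 2(a) and the independence of the rows, $\Pr(\nu(\mathcal V)<1/(4m))\le e^{-\kappa rK}$. There are at most $m^{Rr}$ coordinate sets of size $\min\{m,Rr\}$. For each, Lemma 3 gives a net of radius $1/(8m^{3/2})$ and size $m^{CRr}$. So (5) fails with probability at most
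$$
\exp(CRr\log m-\kappa rK)\le e^{-\kappa K/2}\le\frac1{2m}.
$$

**Spread spaces.** Call a $2r$-Krylov space *spread* if its vectors $q_j$ contain $R$ disjoint $s$-independent families of size $r$. For a fixed spread space, Lemma 2(b) gives
$$
\Pr(\nu(\mathcal V)\le s)\le\big(C/\sqrt{R\kappa}\big)^{rK}\le\Lambda^{-rK/4}\le m^{-C_0m/4}.
$$
By Lemma 3, the spread spaces contain a net of radius $s/(2\sqrt m)$ and size $m^{Cm}$. With probability at least $1-1/(2m)$, all spread spaces thus satisfy $\nu\ge s/2$.

**The remaining spaces.** Suppose (5) holds and the $2r$-Krylov space $\mathcal V=\mathcal K_{2r}(b,t)$ is not spread. Take a maximal collection of disjoint $s$-independent families of size $r$, and let $S$ be the union of their index sets. Then $|S|<Rr$.

Apply Lemma 1 to $(q_j)_{j\notin S}$ with $\tau=s\sqrt m$. The selected family, with index set $J$, is $s$-independent. Maximality of the collection forces $|J|<r$. Put
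$$
P_J(z)=\prod_{j\in J}(z-t_j),\qquad \mathcal V'=\mathcal K_r(b\odot P_J(t),\,t).
$$
The map $P\mapsto b\odot P(t)$ is injective on polynomials of degree less than $2r$. Hence $\mathcal V'$ is an $r$-dimensional subspace of $\mathcal V$.

Every $v\in\mathcal V'$ vanishes on $J$, so it is orthogonal to $(q_j)_{j\in J}$. It follows that $|v_j|\le\tau\|v\|$ for all $j\notin S$, and therefore
$$
\|v_{S^c}\|\le sm\|v\|\le\|v\|/2 .
$$
Setting the coordinates outside $S$ to zero is thus injective on $\mathcal V'$. The image is an $r$-Krylov space supported on $S$.

By (5), some $v\in\mathcal V'$ has $\|v_S\|=1$ and $\|Mv_S\|_\infty\ge1/(8m)$. Then $\|v\|\le2$ and
$$
\|Mv\|_\infty\ge\frac1{8m}-2sm^{3/2}\ge\frac1{16m}.
$$
So $\nu(\mathcal V)\ge1/(32m)\ge s/2$. ∎

**Proof of Theorem 1.** Let $\kappa=p(1-p)$, and first suppose $K\ge4m^3/\kappa^2$. The matrix $M^\top M/K$ has mean $\kappa I+p^2\mathbf 1\mathbf 1^\top$, and its expected squared Frobenius deviation is at most $m^2/K$. By Chebyshev's inequality, $M$ is $(1,\sqrt{\kappa/2})$-diverse with probability at least $1-1/m$.

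Now suppose $m^c\le K<4m^3/\kappa^2$. If $m$ exceeds a constant depending on $p$ and $c$, then $\Lambda\ge\max\{C_0,m^{c/2}\}$. Theorem 3 gives $n=O(\lceil m/K\rceil)$ and $1/\lambda=m^{O(1)}$. For the remaining bounded values of $m$, take $n=m+1$ and $\lambda=1$.

In each case the event concerns $M$ alone, so Theorem 2 applies to all weights on that event. ∎

**Proof of Theorem 4.** (a) Start with $I_1=[m]$. Choose a set $J_i\subseteq I_i$ that indexes a basis of maximum volume for the span of the columns in $I_i$, and put $I_{i+1}=I_i\setminus J_i$. Each basis has at most $K$ members, so $I_q$ is nonempty. Let $v\ne0$ be a column with index in $I_q$.

That index lies in $I_i$ for every $i\le q$. By Cramer's rule and maximality of the volume,
$$
v=\sum_{j\in J_i}\alpha_jM_{\cdot j}\qquad\text{with }|\alpha_j|\le1 .
$$
For $j\in J_i$, set $w_j=w_i'$ and $a_j=\alpha_jb_i/K$. Set all other $a_j$ to zero. Then $\sum_j|a_j|\le1$ and $f_k=v_kg/K$.

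(b) We embed the planar construction of [3], with exact labels. Let $s=2\lfloor q/4\rfloor$, so that $q/4\le s\le q/2$. For $z\in\mathbb R^2$, define
$$
g(z)=\frac1{2s}\sum_{i=0}^{2s-1}(-1)^i\,\sigma\big(z_1\cos(\pi i/s)+z_2\sin(\pi i/s)\big).
$$
Its angular frequencies are odd multiples of $s$, so it is orthogonal to all polynomials of degree less than $s$. The Fourier coefficients of $\sigma(\cos\phi)$ at frequencies $\pm s$ have modulus $1/(\pi(s^2-1))$. Hence $\|g\|_2\ge2/(\pi s^2)\ge2/q^2$.

Two independent random $d\times2$ orthonormal frames satisfy $\|U^\top U'\|_{\rm op}\le d^{-1/4}$ except with probability $8e^{-\sqrt d/8}$. So there are $H=e^{\Omega(\sqrt d)}$ frames that satisfy this bound pairwise. Put $g_U(x)=g(U^\top x)$. The Hermite expansion gives, for distinct frames,
$$
|\langle g_U,g_{U'}\rangle|\le\rho\,\|g\|_2^2,\qquad\rho=d^{-s/4}.
$$

By (a), each frame defines an instance $f_k=v_kg_U/K$. Fix $k$ with $v_k=1$. Since $q\le2m/K$, a successful output satisfies
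$$
\|K\hat f_k-g_U\|_2\le K^{3/2}/(4m^2)\le\|g\|_2/2 .
$$
Distinct $g_U$ are more than $\|g\|_2$ apart, so a fixed output succeeds for at most one frame.

If $\tau^2<2\rho$, then $Q/\tau^2\ge d^{s/4}/2$ and we are done. Otherwise, suppose a query has correlation larger than $\tau$ in absolute value with $h$ of the functions $g_U/\|g\|_2$. Summing these functions with the appropriate signs gives $h^2\tau^2\le h+h^2\rho$, and so $h\le2/\tau^2$.

Let the oracle answer zero whenever it may. Fix the algorithm's random bits, and follow the run in which all answers are zero. Since $\|g\|_2\le1$, this is the actual run for all but $2Q/\tau^2$ frames. Averaging over the frames and the random bits gives $2Q/\tau^2+1\ge2H/3$.

Finally, $d\ge m^3$ implies $\sqrt d=\Omega(q\log d)$. Hence $Q/\tau^2\ge d^{\Omega(q)}$. ∎
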